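# Maximum-Entropy Knockoffs Can Be Sampled Exactly at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X knockoffs give finite-sample control of the false discovery rate in variable selection, provided that the knockoffs are sampled exactly. The general exact sampler for graphical models takes time exponential in the treewidth. The *maximum-entropy* knockoffs, which share the least information with the features, have been available essentially only for Gaussian features. We show that both obstacles disappear at sufficiently high temperature. For Markov random fields on any graph, with any alphabet and any external fields, we sample the maximum-entropy knockoff exactly, in constant expected time per feature after linear preprocessing. For zero-field Ising models it suffices that the absolute couplings at each node sum to at most $1/11$, and the locality behind our sampler can fail at any value above $1$. For pairwise models, the mutual information between features and knockoffs is bounded by a constant times the sum of the squared couplings. Finally, Dobrushin's condition alone does not suffice: there are models on $n$ variables that satisfy it, yet in which every exact knockoff changes only $\widetilde O(\sqrt n)$ features in expectation. This is tight up to logarithmic factors.

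## 1 Introduction

A basic task in learning from high-dimensional data is to decide which features a response depends on, without making too many false discoveries. The knockoff filter of Barber and Candès [BC15], in the model-X form of Candès et al. [CFJL18], does this with importance scores from an arbitrary learning algorithm. It compares the features $X=(X_1,\dots,X_n)$ with synthetic controls $\tilde X$, generated without looking at the response. The law of $(X,\tilde X)$ must be unchanged when any $X_i$ is swapped with $\tilde X_i$. The choice $\tilde X=X$ meets this requirement but has no power. The difficulty is to meet it while keeping $\tilde X$ as independent of $X$ as possible.

Candès et al. treated Gaussian features and gave the general recipe below, whose conditional laws are usually hard to compute.

> **Algorithm 1: Sequential Conditional Independent Pairs [CFJL18].**
> For $i=1,\dots,n$, draw $\tilde X_i$ from the conditional law of $X_i$ given $X_{-i},\tilde X_1,\dots,\tilde X_{i-1}$.

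Efficient exact samplers followed for hidden Markov models [SSC19] and for models with tractable latent variables [GGZ19]. Bates et al. [BCJW21] gave a sampler for any graphical model, with running time exponential in the treewidth. On graphs of large treewidth they set $\tilde X_i=X_i$ on a separating set, which on the complete graph contains almost every feature. They also proved that a sampler that is valid for all densities, and only queries the density, needs a number of queries exponential in the number of features it changes. Other work uses approximate knockoffs, with weaker error guarantees [RSC20, BCS20], or changes the test so as to avoid constructing them [RTN26].

A second line of work asks which knockoffs one should use. Gimenez and Zou [GZ19] proposed maximizing the entropy of $(X,\tilde X)$, which is the same as minimizing the mutual information $I(X;\tilde X)$. Spector and Janson [SJ22] showed that the older criterion of minimizing correlations can lose almost all power. They advocated criteria that make the features hard to reconstruct, maximum entropy among them. Both papers give efficient constructions for Gaussian features. For a discrete model, entropy maximization is a convex program with exponentially many variables and constraints. We know of no previous polynomial-time sampler for its solution, even for a weakly coupled Ising model on a path.

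**Our Results.** We solve this problem at high temperature, with no assumption on the graph.

- For every Markov random field satisfying Definition 2, the maximum-entropy knockoff can be sampled exactly in expected time $O(n)$, after linear preprocessing. Any one coordinate takes expected time $O(1)$. The constants do not depend on the degrees, the alphabet or the external fields. See Theorem 2. Theorem 3 widens the range of temperatures for Ising models, and Theorem 5 covers continuous features.

- For pairwise models, the mutual information and the sum of all $n$ feature–knockoff correlations are at most a constant times the sum of the squared couplings. See Theorem 4. On the complete graph with couplings of order $1/n$, both quantities are $O(1)$.

- Section 5 examines the hypothesis. At any temperature, a simple exact sampler redraws a constant fraction of the features of a model of bounded width (Proposition 1). The maximum-entropy law, however, can cease to be local once the width exceeds $1$ (Proposition 2). Under Dobrushin's condition alone, the worst-case number of features that an exact knockoff can change is $\widetilde\Theta(\sqrt n)$ (Theorem 6).

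We do not determine the sharp temperature threshold. For zero-field Ising models, widths between $1/11$ and $1$ remain open.

Our sampler never solves the convex program. We differentiate its solution with respect to the interactions at one node, and compute the derivative by repeated single-site Hájek projections [Háj68]. This gives a closed system of equations for the Gibbs updates of the optimal law. A subcritical branching process then estimates these updates without bias. Branching representations of nonlinear equations go back to [McK75, LS97], and subsampled Gibbs updates for explicit factor graphs appear in [DCW18]. The last step is the standard backward simulation of a Gibbs sampler [PW96, FFG02, GLO10, FGW+23].

## 2 The Model and Preliminaries

Let $\Omega=S_1\times\dots\times S_n$, where the sets $S_i$ are finite except in Section 4.3. Let $\nu=\bigotimes_i\nu_i$ be a product distribution of full support. The features have the known law

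$$\pi(x)\propto\nu(x)\exp\Big(\sum_{A\in\mathcal E}\Phi_A(x_A)\Big),$$

where $\mathcal E$ is a family of subsets of $[n]$, each of size at least two. External fields are absorbed in the $\nu_i$. We are given positive numbers $b_A\ge\|\Phi_A\|_\infty$, and we call $\lambda=\max_i\sum_{A\ni i}b_A$ the *width*. The model is *pairwise* if every $A$ has size two. A *zero-field Ising model* has $\nu$ uniform on $\{\pm1\}^n$, $\Phi_{ij}=J_{ij}x_ix_j$ and $b_{ij}=|J_{ij}|$.

We write $z=(x,\tilde x)\in\Omega^2$, $z_i=(x_i,\tilde x_i)$ and $\nu^2=\nu\otimes\nu$. For a function $u$ on $\Omega^2$, the function $u^{i\leftarrow(a,b)}$ is obtained by replacing the argument $z_i$ with $(a,b)$. Hamming distance is denoted by $d_H$.

Running times refer to a real RAM. A draw from $\nu_i$ or from the uniform law on $[0,1]$ has unit cost, and evaluating $\Phi_A$ costs $O(|A|)$.

**Definition 1 (Knockoff Law).** A distribution on $\Omega^2$ is a *knockoff law* for $\pi$ if its first marginal is $\pi$ and, for each $i$, it is invariant under swapping $x_i$ with $\tilde x_i$.

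**Definition 2 (High Temperature).** The model is at *high temperature* if
$$\max_i\sum_{A\ni i}16^{|A|}\,b_A\le1 .$$
For pairwise models this says $\lambda\le1/256$.

**Definition 3 (Dobrushin's Condition).** For a positive distribution on a finite product space, let $\mathrm{Inf}(j,i)$ be the largest total variation distance between the conditional laws of coordinate $i$ under two configurations that differ only at $j$. The *Dobrushin coefficient* is $\alpha=\max_i\sum_{j\ne i}\mathrm{Inf}(j,i)$. Dobrushin's condition is $\alpha<1$.

We use the following consequence of the Poincaré inequality of Wu. Here $\mathrm{osc}_j(f)$ is the largest change in $f$ caused by changing coordinate $j$.

**Theorem 1 (Variance under Dobrushin's Condition, [Wu06]).** If $\mu$ has Dobrushin coefficient $\alpha<1$, then every $f$ satisfies
$$\mathrm{Var}_\mu(f)\le\frac1{4(1-\alpha)}\sum_j\mathrm{osc}_j(f)^2 .$$

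### 2.1 The Maximum-Entropy Knockoff Law

Call a function $u$ on $\Omega^2$ *additive at $i$* if

$$u=\tfrac12\big(u^{i\leftarrow(x_i,x_i)}+u^{i\leftarrow(\tilde x_i,\tilde x_i)}\big).\tag{1}$$

Equivalently, $u=a(x_i,z_{-i})+a(\tilde x_i,z_{-i})$ for some function $a$. Let $\mathcal A$ be the linear space of functions that are additive at every site. Part (a) of the next lemma is the usual exponential form of an entropy maximizer [Csi75].

**Lemma 1.** Let $\pi$ be positive.

(a) Exactly one knockoff law for $\pi$ has the form $Q=e^G\nu^2$ with $G\in\mathcal A$. It is the unique knockoff law of maximum entropy, and $G$ depends smoothly on $\pi$.

(b) Under $Q$, given $Z_{-i}$, the variables $X_i$ and $\tilde X_i$ are independent with common law $q_i(y)=\nu_i(y)r_i(y)$. Here $r_i(y)$ is the following function of $z_{-i}$:
$$r_i(y)=\frac{\exp(G^{i\leftarrow(y,y)}/2)}{\mathbb E_{y'\sim\nu_i}\exp(G^{i\leftarrow(y',y')}/2)}.\tag{2}$$

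(c) For every function $u$ on $\Omega^2$ there is a unique $\Pi u\in\mathcal A$ with $\mathbb E_Q[\Pi u\mid X]=\mathbb E_Q[u\mid X]$. The linear map $\Pi$ depends continuously on $\pi$.

*Proof.* For $g:\Omega\to\mathbb R$, let $\mathrm{Sym}\,g(z)$ be the average of $g$ over the $2^n$ ways of choosing $x_i$ or $\tilde x_i$ in each coordinate. Then $\mathrm{Sym}\,g\in\mathcal A$ and $\mathrm{Sym}\,g(x,x)=g(x)$. Applying (1) at every site shows that each $u\in\mathcal A$ equals $\mathrm{Sym}\,g$ for $g(x)=u(x,x)$. So $\mathrm{Sym}$ is a linear bijection onto $\mathcal A$. If a measure $\mu$ and a function $u$ are both invariant under swaps, then

$$\int u\cdot\mathrm{Sym}\,g\;d\mu=\int u\cdot g(x)\;d\mu.\tag{3}$$

For (a), consider
$$\Psi(g)=\sum_z\nu^2(z)e^{\mathrm{Sym}\,g(z)}-\sum_x\pi(x)g(x).$$
Keeping only the summands with $z=(x,x)$ shows that $\Psi$ is coercive and has a positive definite Hessian. It therefore has a unique minimizer $g$, which is smooth in $\pi$ by the implicit function theorem. Put $G=\mathrm{Sym}\,g$ and $Q=e^G\nu^2$. The first-order condition says that $\int\mathrm{Sym}f\,dQ=\mathbb E_\pi f$ for all $f$. By (3), $Q$ is a knockoff law for $\pi$.

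For any knockoff law $Q$ of this form, $\log Q\in\mathcal A$. By (3), $\mathbb E_{Q'}\log Q$ takes the same value for all knockoff laws $Q'$ for $\pi$. Hence the entropy of $Q$ exceeds that of $Q'$ by $\mathrm{KL}(Q'\|Q)$. This proves optimality and uniqueness.

Part (b) follows from (1) applied to $G$.

For (c), suppose that $u=\mathrm{Sym}f$ satisfies $\mathbb E_Q[u\mid X]=0$. By (3), $\mathbb E_Qu^2=\mathbb E_Q[u\,f(X)]=0$, so $u=0$. Thus $u\mapsto\mathbb E_Q[u\mid X]$ is an injective map from $\mathcal A$ to $\mathbb R^\Omega$. The two spaces have equal dimension, so it is invertible. The map and its inverse are continuous in $Q$. ∎

From now on, $Q$ denotes the maximum-entropy knockoff law.

## 3 Estimating the Gibbs Updates of the Maximum-Entropy Law Without Bias

In this section we construct an unbiased estimator of $r_i(y)$ that runs in constant expected time. It rests on two identities, both valid at every temperature. The first uses $r_i$ to make a function additive at $i$ without changing its image under $\Pi$. The second expresses $r_i$ in terms of $\Pi$ for models with weaker interactions.

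**Lemma 2 (Projection at One Site).** With $y,y'$ drawn independently from $\nu_i$, define
$$P_iu=\mathbb E_{y,y'}\Big[r_i(y)\big(u^{i\leftarrow(x_i,y)}+u^{i\leftarrow(\tilde x_i,y)}\big)-r_i(y)\,r_i(y')\,u^{i\leftarrow(y',y)}\Big].\tag{4}$$
Then $\Pi P_iu=\Pi u$ for every $u$.

*Proof.* Condition on $(X_i,Z_{-i})$. By Lemma 1(b), $\tilde X_i$ then has law $q_i$. The first of the three summands in (4) equals $\mathbb E_Q[u\mid X_i,Z_{-i}]$. The conditional expectations of the other two cancel. Since $X$ is a function of $(X_i,Z_{-i})$, we get $\mathbb E_Q[P_iu\mid X]=\mathbb E_Q[u\mid X]$. ∎

For $w\in[0,1]^n$, let $\pi^w$ be the model in which $\Phi_A$ is multiplied by $w^A=\prod_{i\in A}w_i$. Denote the objects of Lemmas 1 and 2 for this model by $Q^w,G^w,r_i^w,\Pi^w,P_i^w$. We view $\Phi_A(x_A)$ as a function on $\Omega^2$, and we write
$$D_k^{y,y'}u=\tfrac12\big(u^{k\leftarrow(y,y)}-u^{k\leftarrow(y',y')}\big).$$

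**Lemma 3 (Interpolation at One Site).** Fix $w$ and $k$, and let $v=v(t)$ be $w$ with $w_k$ replaced by $tw_k$. Then
$$r_k^w(y)=1+\sum_{A\ni k}\int_0^1\mathbb E_{y'\sim\nu_k}\Big[r_k^v(y)\,r_k^v(y')\,D_k^{y,y'}\Pi^v(w^A\Phi_A)\Big]dt.\tag{5}$$

*Proof.* At $t=0$, site $k$ has law $\nu_k$ and is independent of the other sites. The product of $\nu_k\otimes\nu_k$ with the maximum-entropy law of those sites has the form in Lemma 1(a). It therefore equals $Q^{v(0)}$, and $r_k^{v(0)}\equiv1$.

Differentiate the identity $\sum_{\tilde x}Q^v(x,\tilde x)=\pi^v(x)$ in $t$. This gives
$$\mathbb E_{Q^v}[\partial_tG^v\mid X]=\sum_{A\ni k}w^A\Phi_A+\text{const}.$$
Since $\partial_tG^v\in\mathcal A$, it follows that $\partial_tG^v=\sum_{A\ni k}\Pi^v(w^A\Phi_A)+\text{const}$. Differentiating (2), and using $\mathbb E_{y'}r_k^v(y')=1$, gives
$$\partial_tr_k^v(y)=\mathbb E_{y'}\big[r_k^v(y)\,r_k^v(y')\,D_k^{y,y'}\partial_tG^v\big].$$
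The operator $D_k^{y,y'}$ annihilates constants. Integrating over $t$ proves (5). ∎

The function $P_iu$ is additive at $i$, but the factors $r_i$ may destroy additivity elsewhere. We keep track of this by assigning a degree to each site.

**Definition 4 (Term).** A *term* $T$ consists of a degree vector $d\in\mathbb Z_{\ge0}^n$ and a randomized procedure that maps $z\in\Omega^2$ to a number in $[-1,1]$. The procedure reads $z_i$ only if $d_i\ge1$. Its mean output $\overline T(z)$ is additive at each site with $d_i=1$. The *value* of the term is the function
$$\langle T\rangle=3^{-|d|}\,\overline T,\qquad |d|=\textstyle\sum_id_i .$$

If all degrees are at most one, then $\langle T\rangle\in\mathcal A$. We build terms from the constants $0$ and $1$, which have degree zero, using negation and the following operations.

- *Factor.* The term $T_A^w$ outputs $w^A\Phi_A(x_A)/b_A$. It has degree two on $A$ and zero elsewhere.
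- *Product.* The term $TT'$ runs $T$ and $T'$ independently and multiplies their outputs. Degrees add.
- *Partial substitution.* The term $T^{i,y}$ picks $\xi$ to be $x_i$ or $\tilde x_i$ by a fair coin, and runs $T$ with $z_i$ replaced by $(\xi,y)$. The degree at $i$ becomes one.
- *Full substitution.* The term $T^{i,y',y}$ runs $T$ with $z_i$ replaced by $(y',y)$. The degree at $i$ becomes zero.
- *Difference.* For $d_i\le1$, the term $D_i^{y,y'}T$ runs either $T^{i,y,y}$ or $-T^{i,y',y'}$, chosen by a fair coin. The degree at $i$ becomes zero.

Each operation produces a term. In a product, a site of degree one is read by only one of the two factors. The last three operations are linear and act only on $z_i$, so they preserve additivity at other sites. Writing $u=\langle T\rangle$, the values are

$$\begin{aligned}
&\langle T_A^w\rangle=\frac{w^A\Phi_A}{9^{|A|}b_A},\qquad \langle TT'\rangle=\langle T\rangle\langle T'\rangle,\qquad \langle D_i^{y,y'}T\rangle=3D_i^{y,y'}u,\\
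&\langle T^{i,y}\rangle=\frac{3^{d_i-1}}2\big(u^{i\leftarrow(x_i,y)}+u^{i\leftarrow(\tilde x_i,y)}\big),\qquad \langle T^{i,y',y}\rangle=3^{d_i}\,u^{i\leftarrow(y',y)}.
\end{aligned}\tag{6}$$

Set $\gamma=6/5$ and $p_A=(\gamma/3)\,9^{|A|}b_A$. We have $s(9/16)^s\le2/3$ for all integers $s\ge2$. So at high temperature, for every $k$,

$$\sum_{A\ni k}|A|\,p_A\le\frac4{15},\qquad\sum_{A\ni k}p_A\le\frac2{15}.\tag{7}$$

Algorithm 2 samples the right-hand sides of (4) and (5). Every call uses fresh randomness.

> **Algorithm 2: A random term for $r_k^w(y)/\gamma$.**
>
> $\mathsf{Density}(k,y,w)$. Choose one of the following alternatives.
> - With probability $1/\gamma$, return $1$.
> - For each $A\ni k$, with probability $p_A$, *select* $A$ and return $\mathsf{Branch}(k,y,w,A)$.
> - Otherwise return $0$.
>
> $\mathsf{Branch}(k,y,w,A)$.
> 1. Draw $t$ uniformly from $[0,1]$ and $y'\sim\nu_k$. Let $v$ be $w$ with $w_k$ replaced by $tw_k$.
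> 2. Let $U=\mathsf{Reduce}(T_A^w,v)$.
> 3. Return $(D_k^{y,y'}U)\cdot\mathsf{Density}(k,y,v)\cdot\mathsf{Density}(k,y',v)$.
>
> $\mathsf{Reduce}(T,v)$. While $T$ has a site with $d_i\ge2$, take the least such $i$, draw $y,y'\sim\nu_i$, and choose one of the following alternatives.
> - With probability $2\gamma\,3^{1-d_i}$, set $T\leftarrow T^{i,y}\cdot\mathsf{Density}(i,y,v)$.
> - With probability $\gamma^2\,3^{-d_i}$, set $T\leftarrow-T^{i,y',y}\cdot\mathsf{Density}(i,y,v)\cdot\mathsf{Density}(i,y',v)$.
> - Otherwise set $T\leftarrow0$.
>
> When the loop ends, return $T$.

The probabilities are valid because $5/6+2/15<1$ and $2\gamma/3+\gamma^2/9=24/25$. Products are formed from left to right. After building alias tables in time $O(n+\sum_A|A|)$, we can select a factor in constant time.

We first show that the recursion is subcritical. The reason is that $\mathsf{Reduce}$ must remove a unit of degree for each recursive call it makes.

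**Lemma 4.** At high temperature, $\mathsf{Density}(k,y,w)$ terminates almost surely and returns a term of degree zero at $k$. The expected time to construct this term and run it once is $O(1)$.

*Proof.* Degree is created only when a factor $A$ is selected, which creates two units at each site of $A$. Each term enters at most one later operation. So a unit of degree is never duplicated, and it stays at its site until it is removed.

Every iteration of the loop removes at least one unit. An iteration at site $i$ that makes one or two calls first removes at least that many units at $i$. We may therefore charge every call to $\mathsf{Density}$, except the first, to a previously selected factor, as follows:

> $(\ast)$ A factor $A$ selected at site $k'$ is charged for the two calls at $k'$ made by $\mathsf{Branch}$, and for at most two further calls at each site of $A$.

Number the calls in the order in which they start, and let $K$ be their total number. Put $\xi_l=|A|$ if the $l$-th call selects $A$. Put $\xi_l=0$ if it selects nothing or does not exist. Since $2+2|A|\le3|A|$, the event $K>l$ implies $3(\xi_1+\dots+\xi_l)\ge l$.

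Conditionally on the past, $3\xi_l$ has mean at most $4/5$ by (7), and $\Pr[\xi_l=s]\le(9/16)^s$ for $s\ge2$. So there are absolute constants $\theta,c>0$ such that $\mathbb E[e^{\theta(3\xi_l-1)}\mid\text{past}]\le e^{-c}$. Markov's inequality gives $\Pr[K>l]\le e^{-cl}$. The total size $L=\sum_l\xi_l$ then satisfies
$$\|L\|_2\le\sum_l\|\xi_l\|_2\le O(1)\sum_l\Pr[K\ge l]^{1/2}=O(1).$$

There are at most $2L$ loop iterations in all. We store terms as expression trees with sparse degree vectors, and we modify and restore $w$ in place. Constructing the term and running it on any input then take time $O((K+L)^2)$, whose expectation is $O(1)$. The claim about the degree at $k$ follows by induction from step 3 of $\mathsf{Branch}$. ∎

Next we show that the estimator is unbiased. We have no useful a priori bound on the norm of $\Pi^w$. None is needed, because (5) involves only smaller weights, and Grönwall's inequality gives uniqueness with any finite constant.

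**Lemma 5.** At high temperature, $\gamma\,\mathbb E\langle\mathsf{Density}(k,y,w)\rangle=r_k^w(y)$ for all $k,y,w$.

*Proof.* Denote the left-hand side by $\hat r_k^w(y)$, so that $|\hat r_k^w(y)|\le\gamma$. Let
$$\varepsilon(w)=\max_{k,y}\|\hat r_k^w(y)-r_k^w(y)\|_\infty.$$
In this proof, $C$ denotes finite constants that may depend on the model and on $n$, but not on $w$. By Lemma 1 and compactness, $\|r_k^w(y)\|_\infty\le C$ and $\|\Pi^wu\|_\infty\le C\|u\|_\infty$.

Fix $A\ni k$, and let $T_0=T_A^w,T_1,\dots,T_M$ be the successive terms in $\mathsf{Reduce}(T_A^w,v)$. The outputs of $T_0$ are bounded by $w_k$ in absolute value, and every iteration preserves this bound. Thus $\|\langle T_j\rangle\|_\infty\le w_k$.

Suppose that the iteration applied to $T_j$ takes place at site $i$. By (6), the conditional expectation of $\langle T_{j+1}\rangle$ is the right-hand side of (4) for $u=\langle T_j\rangle$, with $\hat r_i^v$ in place of $r_i$. It differs from $P_i^v\langle T_j\rangle$ by at most $Cw_k\varepsilon(v)$. By Lemma 2, the conditional expected increment of $\Pi^v\langle T_j\rangle$ has sup norm at most $Cw_k\varepsilon(v)$.

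The final value $\langle T_M\rangle$ lies in $\mathcal A$, so $\Pi^v$ fixes it. Also $p_A\,\mathbb EM\le2\,\mathbb EL$, with $L$ as in Lemma 4, so $\mathbb EM\le C$. Summing the increments and using bounded convergence gives

$$\big\|\mathbb E\langle\mathsf{Reduce}(T_A^w,v)\rangle-\Pi^v\langle T_A^w\rangle\big\|_\infty\le Cw_k\,\varepsilon(v).\tag{8}$$

Given $t$ and $y'$, the three factors returned by $\mathsf{Branch}$ are independent. By (6) and the definition of $p_A$,
$$\hat r_k^w(y)=1+\sum_{A\ni k}9^{|A|}b_A\int_0^1\mathbb E_{y'}\Big[\hat r_k^v(y)\,\hat r_k^v(y')\,D_k^{y,y'}\,\mathbb E\langle\mathsf{Reduce}(T_A^w,v)\rangle\Big]dt.$$
Subtract (5), and use (8) together with $9^{|A|}b_A\langle T_A^w\rangle=w^A\Phi_A$ and $w^A\le w_k$. We obtain
$$\|\hat r_k^w(y)-r_k^w(y)\|_\infty\le Cw_k\int_0^1\varepsilon(v(t))\,dt.$$

Let $e(a)=\sup\{\varepsilon(w):\|w\|_1\le a\}$, a bounded nondecreasing function. The substitution $s=\|v(t)\|_1$ turns the last inequality into $e(a)\le C\int_0^ae(s)\,ds$. By Grönwall's inequality, $e\equiv0$. ∎

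## 4 Sampling Maximum-Entropy Knockoffs

We can now state our main result.

**Theorem 2 (Exact Maximum-Entropy Knockoffs).** Consider a model at high temperature. After preprocessing in time $O(n+\sum_A|A|)$, there is an algorithm that, on any input $x\in\Omega$, outputs $\tilde X$ with law exactly $Q(\cdot\mid X=x)$ in expected time $O(n)$. Any single coordinate of $\tilde X$ can be computed in expected time $O(1)$. The constants are absolute.

The proof uses two helper lemmas. The first turns the estimator into an exact Gibbs update that rarely reads another site. The second runs these updates backward in time.

**Definition 5 (Update Rule).** An *update rule* for site $i$ is a random pair $(N,F)$, with $N\subseteq[n]\setminus\{i\}$ and $F$ a function of $z_N$, such that for every $z$ the output $F(z_N)$ has the law $q_i$ determined by $z_{-i}$. Its *cost* is the time to generate it plus the largest time needed to evaluate it.

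**Lemma 6.** At high temperature, every site has an update rule with $\mathbb E|N|\le2/15$ and expected cost $O(1)$.

*Proof.* By Lemma 5 with $w=\mathbf 1$,

$$r_i(y)=1+\sum_{A\ni i}\gamma p_A\,\mathbb E\langle\mathsf{Branch}(i,y,\mathbf 1,A)\rangle,\qquad\sum_{A\ni i}\gamma p_A\le\frac4{25}.\tag{9}$$

We use rejection sampling with independent rounds. A round is generated as follows.

1. Draw $y\sim\nu_i$ and a uniform $u\in[0,1]$.
2. Select at most one factor $A\ni i$, each with probability $\gamma p_A$. If none is selected, put $T=0$.
3. If $A$ is selected, generate $T=\mathsf{Branch}(i,y,\mathbf 1,A)$. Keep it with probability $3^{-|d|}$, where $d$ is its degree vector, and otherwise replace it by $0$.
4. Fix the internal coins of $T$.

The round accepts on input $z$ if $u\le(1+T(z))/2$. By (9), given $y$, this has probability $r_i(y)/2$. So the proposal $y$ of the first accepting round has law $q_i$.

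A round that selects no factor and has $u\le1/2$ accepts every input. This event has probability at least $2/5$. We generate rounds until it first occurs, and let $N$ consist of the sites of positive degree in their terms. Since $s3^{-s}\le1/3$ for integers $s\ge0$, a round contributes at most $\frac4{25}\cdot\frac13$ sites in expectation. Wald's identity gives $\mathbb E|N|\le\frac52\cdot\frac4{75}=\frac2{15}$.

The expected cost of a round is at most $O(1)$ plus $\gamma$ times the bound of Lemma 4. Wald's identity bounds the total cost as well. ∎

**Lemma 7.** Suppose that every site has an update rule with $\mathbb E|N|\le\kappa<1$ and expected cost $O(1)$. Then, for every $x$, one can sample exactly from $Q(\cdot\mid X=x)$ in expected time $O(1/(1-\kappa))$ per coordinate.

*Proof.* By Lemma 1(b), $q_i$ is the law of $\tilde X_i$ given $X$ and $\tilde X_{-i}$. An update rule therefore performs a Gibbs update for $Q(\cdot\mid X=x)$.

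Attach an independent rule $(N,F)$ for site $i$ to each pair $(i,m)$ with $m\ge0$. It represents the update of $i$ made $m$ sweeps before the final sweep of a systematic scan. Each $j\in N$ gives a *parent* of $(i,m)$: this is $(j,m)$ if $j<i$, and $(j,m+1)$ if $j>i$. Define $V(i,m)$ recursively by applying $F$ to the pairs $(x_j,V(\text{parent}))$. The output is $\tilde X_i=V(i,0)$. Rules are generated only when needed, and computed values are stored.

The nodes along a path of parents are distinct, so their rules are independent. The expected number of paths of length $l$ from $(i,0)$ is therefore at most $\kappa^l$. The cost of the rule at the end of a path is independent of the existence of that path. Summing over $l$ proves almost sure termination and the time bound.

Now start from a sample of $Q(\cdot\mid X=x)$, and run $M$ sweeps using the rules at levels $M-1,\dots,0$. The final state has law $Q(\cdot\mid X=x)$. It equals our output unless the recursion reaches level $M$, and the probability of this tends to zero as $M\to\infty$. ∎

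*Proof of Theorem 2.* Apply Lemma 7 to the rules of Lemma 6. ∎

### 4.1 A Wider Range for Ising Models

For Ising models, terms can be replaced by ordinary monomials. This improves the constant.

**Theorem 3.** The conclusion of Theorem 2 holds for every zero-field Ising model of width at most $1/11$.

*Proof.* Let $\tau_i$ be the mean of $q_i$, so that $r_i(y)=1+y\tau_i$. Put
$$\sigma_i=\frac{x_i+\tilde x_i}2,\qquad\chi_i=\frac49x_i,\qquad m_i=4\tau_i.$$
We have $\sigma_i^3=\sigma_i$, and $\chi_i\sigma_i^a=\frac49\sigma_i^{a+1}$ for $a\ge1$. We simplify all products using these relations, so that each site appears in our monomials as $1$, $\chi_i$, $\sigma_i$ or $\sigma_i^2$. For $f$ not depending on $z_i$, formula (4) gives

$$P_i(\chi_if)=\Big(\tfrac89\sigma_i-\tfrac19m_i\Big)f,\qquad P_i(\sigma_i^2f)=\Big(\tfrac12+\tfrac14\sigma_im_i-\tfrac1{32}m_i^2\Big)f.\tag{10}$$

On $\mathcal A$, the operator $\partial_k=D_k^{+1,-1}$ extracts the coefficient of $\sigma_k$. Formula (5) with $y=+1$ becomes

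$$m_k^w=\sum_j\frac{1377}{128}J_{kj}\int_0^1\Big(\tfrac{16}{17}-\tfrac1{17}(m_k^v)^2\Big)\,\partial_k\Pi^v(w_kw_j\chi_k\chi_j)\,dt.\tag{11}$$

Since $1377/128<11$, the absolute coefficients in every sum in (10) and (11) add up to at most one. To sample such a sum, we choose a summand with probability equal to its absolute coefficient and keep its sign. With the remaining probability we take zero.

Define $\mathsf{Mean}(k,w)$ to sample (11) in this way, with $t$ uniform. In place of $\Pi^v$, it repeatedly samples (10) for the model $\pi^v$, until no $\chi_i$ or $\sigma_i^2$ remains. Every occurrence of $m_i^v$ is replaced by an independent call to $\mathsf{Mean}(i,v)$. The output is a monomial in $\sigma_{-k}$ with coefficient in $[-1,1]$.

To bound the running time, assign weight $1$ to each pending call, $3/10$ to each factor $\chi_i$, and $1/5$ to each factor $\sigma_i$. The total weight starts at $1$ and is nonnegative. Simplifying, applying $\partial_k$ and discarding a monomial never increase it. Apart from these decreases, the three kinds of step change it by bounded amounts, with the following conditional means.

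| Step | Expected change is at most |
|---|---|
| Start a call | $-1+\frac35+\frac2{17}=-\frac{24}{85}$ |
| Rewrite $\chi_i$ | $-\frac3{10}+\frac8{45}+\frac19=-\frac1{90}$ |
| Rewrite $\sigma_i^2$ | $-\frac25+\frac14\cdot\frac65+\frac2{32}=-\frac3{80}$ |

By Azuma's inequality the number of steps has an exponential tail, so the expected cost is $O(1)$. The first row also shows that the expected number of calls is at most $85/24$. Each call creates two units of degree, and it either removes one by $\partial_k$ or returns zero. So the degree of the output is at most the number of calls.

The proof of Lemma 5 now applies, with (10) and (11) in place of (4) and (5). Indeed, the monomials being rewritten are bounded by $w_k$, the expected number of rewritings is bounded, and the last monomial lies in $\mathcal A$. Hence $\mathbb E\,\mathsf{Mean}(k,w)=m_k^w$.

To update site $i$, output a fair sign with probability $3/4$. Otherwise generate $R=\mathsf{Mean}(i,\mathbf 1)$ and output $+1$ with probability $(1+R(z))/2$. The mean of the output is $m_i/4=\tau_i$. This is an update rule with $\mathbb E|N|\le85/96$, and Lemma 7 completes the proof. ∎

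### 4.2 How Much the Knockoffs Reveal About the Features

Equation (9) shows that each $q_i$ is within a small constant of $\nu_i$, which only gives $I(X;\tilde X)=O(n)$. We can do better, because $Q$ itself satisfies Dobrushin's condition and so $q_i$ concentrates.

**Theorem 4.** There is an absolute constant $C$ with the following property. For a pairwise model at high temperature and any nonconstant functions $f_i:S_i\to\mathbb R$, the maximum-entropy knockoffs satisfy
$$I(X;\tilde X)\le C\sum_Ab_A^2,\qquad\sum_i\big|\mathrm{Corr}\big(f_i(X_i),f_i(\tilde X_i)\big)\big|\le C\sum_Ab_A^2 .$$

*Proof.* Let $\pi_i=\mathbb E_Qq_i$ be the law of $X_i$, and let
$$\Delta_i=\sum_y\frac{\mathrm{Var}_Q(q_i(y))}{\pi_i(y)}$$
be the expected chi-squared divergence of $q_i$ from $\pi_i$. By the chain rule,
$$I(X;\tilde X)\le\sum_iI(\tilde X_i;X,\tilde X_{-i})=\sum_i\mathbb E\,\mathrm{KL}(q_i\|\pi_i)\le\sum_i\Delta_i.$$
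By Lemma 1(b) and Cauchy–Schwarz,
$$0\le\mathrm{Cov}\big(f_i(X_i),f_i(\tilde X_i)\big)=\mathrm{Var}_Q(\mathbb E_{q_i}f_i)\le\Delta_i\,\mathrm{Var}_{\pi_i}(f_i).$$
It remains to bound $\sum_i\Delta_i$.

View $Q$ as a distribution on the $n$ pairs $z_i$. The conditional law of pair $i$ is $q_i\otimes q_i$, so $\mathrm{Inf}(j,i)\le2\Pr[j\in N]$ for the rule of Lemma 6. Thus $Q$ has Dobrushin coefficient at most $4/15$. By (9), $\pi_i\ge\frac45\nu_i$. Theorem 1 now gives

$$\Delta_i\le\max_y\sum_{j\ne i}\mathrm{osc}_j(r_i(y))^2.\tag{12}$$

Let $W$ be the symmetric matrix with entries $W_{jk}=p_{\{j,k\}}$, and zero where there is no factor. Its row sums are at most $2/15$. Let $c$ be the row vector of expected numbers of calls at each site during $\mathsf{Density}(i,y,\mathbf 1)$. It is finite by Lemma 4, and $(\ast)$ gives
$$c_j\le\mathbb 1\{j=i\}+4\cdot\tfrac2{15}\,c_j+2(cW)_j .$$
Iterating this inequality gives $c_j\le M_{ij}$, where
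$$M=\tfrac{15}7\sum_{l\ge0}\big(\tfrac{30}7W\big)^l,\qquad\|M\|_{\mathrm{op}}\le5 .$$

A site $j\ne i$ can have positive degree in the output only if a factor containing $j$ is selected. The first such selection is made by a call at a site other than $j$. So this event has probability at most $(cW)_j\le(MW)_{ij}$. A term of positive degree has absolute value at most $1/3$. By Lemma 5,
$$\mathrm{osc}_j(r_i(y))\le\tfrac{2\gamma}3(MW)_{ij}\le(MW)_{ij}.$$
Substituting in (12) gives $\sum_i\Delta_i\le\|MW\|_F^2\le25\|W\|_F^2=O(\sum_Ab_A^2)$. ∎

### 4.3 Going Beyond Finite Alphabets

The algorithm never enumerates an alphabet, so it also runs on continuous features.

**Theorem 5.** Let the $S_i$ be standard Borel spaces, let the $\Phi_A$ be measurable, and assume high temperature. On input $X\sim\pi$, the algorithm of Theorem 2 produces, within the same time bounds, a knockoff law that minimizes $I(X;\tilde X)$.

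*Proof.* The control flow of Algorithm 2 and the sets $N$ depend on the bounds $b_A$, but not on the values of the $\Phi_A$. So the time bounds are unchanged. Let $Q$ now denote the law of $(X,\tilde X)$ produced by the algorithm.

Choose refining finite partitions that generate the Borel sets of each $S_i$, and ignore cells of $\nu_i$-measure zero. Let $\Phi_A^m$ be the conditional expectation of $\Phi_A$ under $\nu$, given the $m$-th partitions. Then $\|\Phi^m_A\|_\infty\le b_A$ and $\Phi_A^m\to\Phi_A$ almost everywhere. The resulting models $\pi^m$ converge to $\pi$ in total variation.

When the algorithm uses $\Phi^m$, its decisions depend only on cell labels. By Theorem 2 applied to the labels, on input $X\sim\pi^m$ it produces a knockoff law $Q^m=e^{G^m}\nu^2$ with $G^m$ additive at every site. By (9), changing one coordinate changes $G^m$ by $O(1)$. Since $\int e^{G^m}d\nu^2=1$, we have $\|G^m\|_\infty=O(n)$ uniformly in $m$.

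Run all these algorithms on the same $X\sim\pi$, with the same randomness. Every factor is evaluated at a point whose $j$-th coordinate is either $X_j$ or one of a sequence of independent draws from $\nu_j$. There are countably many such points, and each has a law absolutely continuous with respect to $\bigotimes_{j\in A}\nu_j$. So $\Phi_A^m\to\Phi_A$ at all of them, almost surely. A run makes finitely many acceptance tests, and ties have probability zero. The outputs therefore agree for all large $m$, almost surely. It follows that $Q^m\to Q$ in total variation, and that $Q$ is a knockoff law for $\pi$.

Let $Q'$ be any knockoff law for $\pi$. By the variational formula for relative entropy and (3),
$$\mathrm{KL}(Q'\|\nu^2)\ge\mathbb E_{Q'}G^m=\mathbb E_QG^m=\mathbb E_{Q^m}G^m+o(1)=\mathrm{KL}(Q^m\|\nu^2)+o(1).$$
Lower semicontinuity gives $\mathrm{KL}(Q'\|\nu^2)\ge\mathrm{KL}(Q\|\nu^2)$. The mutual information under any knockoff law $Q'$ equals $\mathrm{KL}(Q'\|\nu^2)-2\,\mathrm{KL}(\pi\|\nu)$, so $Q$ minimizes it. ∎

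## 5 Outside the High-Temperature Regime

### 5.1 Models of Larger Width

If we give up optimality, bounded width is enough for nontrivial exact knockoffs. The following observation combines the auxiliary variables of Edwards and Sokal [ES88] with the latent-variable approach of [GGZ19].

**Proposition 1.** For any model of width $\lambda$, exact knockoffs can be sampled in time $O(n+\sum_A|A|)$ so that, for each $i$,
$$\Pr[\tilde X_i\ne X_i]\ge e^{-2\lambda}\Big(1-\sum_y\nu_i(y)^2\Big).$$
For zero-field Ising models, this is optimal in the worst case up to a factor of four.

*Proof.* Given $X$, delete each factor independently with probability $e^{-b_A-\Phi_A(X_A)}$. Call a site free if all its factors are deleted, which has probability at least $e^{-2\lambda}$. Given the set $\mathcal E'$ of remaining factors, the law of $X$ is proportional to $\nu\prod_{A\in\mathcal E'}(e^{\Phi_A}-e^{-b_A})$. The free sites are then independent of each other and of the rest, with laws $\nu_i$. Redrawing them and copying the other sites gives a knockoff law with the stated property.

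For the last claim, take two spins with coupling $\lambda$. Swapping at site $1$ shows that every knockoff law has $\Pr[\tilde X_1\ne X_1]\le2\Pr[X_1\ne X_2]\le2e^{-2\lambda}$. ∎

The maximum-entropy law behaves differently. The next result shows that update rules with $\mathbb E|N|=O(1)$ need not exist above width $1$. It limits our method, and it is not a computational hardness result.

**Proposition 2.** Fix $\beta>1$, and consider the zero-field Ising model with $J_{ij}=-\beta/n$ for all $i\ne j$. Every update rule for its maximum-entropy knockoff law has $\mathbb E|N|=\Omega_\beta(\sqrt n)$.

*Proof.* We use the notation of Theorem 3. Since $\pi(x)\propto\exp(-\beta(\sum_ix_i)^2/2n)$, the central limit theorem gives $\mathbb E(\sum_iX_i)^2=n/(1+\beta)+o(n)$. Given $\sigma$, the coordinates $X_i$ with $\sigma_i=0$ are independent fair signs. By uniqueness, $Q$ is invariant under permutations of the sites and under the global sign change. Therefore
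$$\mathbb E\Big(\sum_iX_i\Big)^2=\mathbb E\Big(\sum_i\sigma_i\Big)^2+\frac n2\big(1-\mathbb E\tau_1^2\big).$$
It follows that $\mathbb E|\tau_1|\ge\mathbb E\tau_1^2\ge\frac{\beta-1}{\beta+1}-o(1)$. It also follows that $s=\sum_{j\ne1}\sigma_j$ satisfies $\mathbb E|s|=O(\sqrt n)$.

The function $\tau_1$ is symmetric and odd in $\sigma_{-1}$. Reversing $|s|$ coordinates that have the sign of $s$ turns $\sigma_{-1}$ into a permutation of $-\sigma_{-1}$. So $2|\tau_1|\le|s|\,\mathrm{osc}_j(\tau_1)$ for each $j\ne1$, and taking expectations gives $\mathrm{osc}_j(\tau_1)=\Omega_\beta(n^{-1/2})$. Any update rule for site $1$ has $\mathrm{osc}_j(\tau_1)\le2\Pr[j\in N]$. Summing over $j$ completes the proof. ∎

### 5.2 Dobrushin's Condition Does Not Suffice

Dobrushin's condition guarantees rapid mixing of the Gibbs sampler, so it is a natural candidate to replace Definition 2. We show that, for interactions of unrestricted order, it does not even guarantee that useful exact knockoffs exist.

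Fix $\alpha\in(0,1)$. Let $\mathcal D_n$ be the set of positive distributions on $\{0,1\}^n$ with Dobrushin coefficient at most $\alpha$ and all single-site conditional probabilities in $[1/3,2/3]$.

**Theorem 6.** The following hold for all large $n$.

(a) There is a $\pi\in\mathcal D_n$ for which every knockoff law has $\mathbb E\,d_H(X,\tilde X)=O_\alpha(\sqrt n\log^{3/2}n)$.

(b) Every $\pi\in\mathcal D_n$ has a knockoff law with $\mathbb E\,d_H(X,\tilde X)=\Omega(\sqrt n)$.

The idea behind (a) is that a knockoff law writes $\pi$ as a mixture of uniform distributions on subcubes. We find a sparse set that meets every large subcube in about the right proportion, as in extraction from bit-fixing sources [CGH+85]. We then make $\pi$ very small on that set.

*Proof.* (a) Let $k=\lceil\sqrt{(n\ln n)/\alpha}\,\rceil$, and let $V$ be the size of a Hamming ball of radius $2k$. Mark each point of $\{0,1\}^n$ independently with probability $1/(2V)$. Let $\mathcal C$ consist of the marked points that have no other marked point within distance $2k$. Every point belongs to $\mathcal C$ with the same probability $\rho\in[\frac1{4V},\frac1{2V}]$.

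For a subcube $B$, the count $|B\cap\mathcal C|$ depends on at most $|B|V$ marks, and each mark changes it by at most $V$. The bounded differences inequality gives
$$\Pr\Big[\big||B\cap\mathcal C|-\rho|B|\big|\ge\tfrac12\rho|B|\Big]\le2\exp\Big(-\frac{|B|}{32V^5}\Big).$$
Put $D=\lceil\log_2(64nV^5)\rceil=O(k\log n)$, which is less than $n$ for large $n$. For subcubes of dimension at least $D$, the bound is at most $2e^{-2n}$. There are $3^n$ subcubes. We can therefore fix $\mathcal C$ so that its density in every subcube of dimension at least $D$ lies in $[\rho/2,3\rho/2]$.

Let $\pi\propto e^H$, where
$$H(x)=-\frac\alpha n\sum_{c\in\mathcal C}\big(k-d_H(x,c)\big)_+^2 .$$
The points of $\mathcal C$ are more than $2k$ apart, so at most one summand is nonzero on any two-dimensional face of the cube. First differences of $H$ are therefore at most $2\alpha k/n=o(1)$ in absolute value, and mixed second differences are at most $2\alpha/n$. The logistic function is $\frac14$-Lipschitz, so each influence is at most $\alpha/(2n)$. Thus $\pi\in\mathcal D_n$.

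The function $H$ vanishes on at least $2^n-|\mathcal C|V\ge2^n/4$ points, and $H\le-\ln n$ on $\mathcal C$. Hence $\pi(\mathcal C)\le6\rho/n$.

Now take any knockoff law, and condition on the unordered pairs $\{X_i,\tilde X_i\}$. By invariance under swaps, $X$ is then uniform on a subcube of dimension $d_H(X,\tilde X)$. Consequently
$$\frac\rho2\,\Pr[d_H(X,\tilde X)\ge D]\le\pi(\mathcal C)\le\frac{6\rho}n,$$
and $\mathbb E\,d_H(X,\tilde X)\le D+12$.

(b) Choose a uniformly random set $U$ of $m=\lfloor\sqrt n/3\rfloor$ sites, independently of $X$, and condition on the coordinates outside $U$. For $i\in U$, let $\mu_i$ be the conditional law of site $i$ when the other sites of $U$ are set to zero. Let $\mu=\bigotimes_{i\in U}\mu_i$.

Under any values of the other sites of $U$, the conditional law of site $i$ is pointwise at least $\big(1-3\sum_{j\in U\setminus\{i\}}\mathrm{Inf}(j,i)\big)\mu_i$. By averaging, the same holds when only some of those sites are conditioned on. The chain rule then shows that the conditional law of $X_U$ is pointwise at least $(1-\eta_U)_+\,\mu$, where
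$$\eta_U=3\sum_{i,j\in U,\ i\ne j}\mathrm{Inf}(j,i),\qquad\mathbb E\,\eta_U\le\frac{3\alpha m^2}n\le\frac13 .$$

Write this conditional law as a mixture in which $\mu$ has weight $(1-\eta_U)_+$. On that component, let $X_U$ and $\tilde X_U$ be independent draws from $\mu$. On the other component, and always outside $U$, let $\tilde X$ copy $X$. This is a knockoff law, and $\mathbb E\,d_H(X,\tilde X)\ge\frac23\cdot\frac49\,m$. ∎
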